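# Optimal Error Exponents of the Measure Transformed Quasi Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the best error rates attainable by the measure-transformed Gaussian quasi likelihood ratio test (MT-GQLRT) of Halay, Todros and Hero. For a fixed transform, this test is known to be consistent, with an asymptotically normal statistic. Here, the exact trade-off between its two error exponents is derived over all transforms, along with the optimal exponents at a fixed size and under the Bayes risk. These limits are approached by fixed outlier-resilient transforms, and transforms that vary with the sample size cannot exceed them. The test matches the exponent of the omniscient likelihood ratio test (LRT) if and only if the relevant level of the likelihood ratio is described by a Hermitian quadratic. In every case, an LRT exponent $E$ is reduced to no less than $\log(2/(1+e^{-E}))$, which is about $E/2$ for weak signals. In the Bayesian problem this bound is sharp for every $E$. The results are applied to signal detection and classification.

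## I. Introduction

The likelihood ratio test (LRT) sets the performance limit for deciding between two distributions from $N$ independent samples. At a fixed size, its miss probability decays exponentially at a rate $D$ given by the Kullback-Leibler divergence. Its Bayes risk decays at a rate $C$ given by the Chernoff information [2], [3]. A test of restricted structure can be judged by how much of these exponents it retains.

One such test is the measure-transformed Gaussian quasi LRT (MT-GQLRT) of Halay, Todros and Hero [1], [4]. It weights the data by a non-negative function $u$, called the MT-function, and compares two Gaussian models fitted to the weighted distributions. The main theorem of [1] states that, for fixed $u$, the test statistic is asymptotically normal. It follows that the power tends to one at any fixed size. Asymptotic normality does not give the rate of this convergence, because a miss is a large deviation event. The best choice of $u$ for non-Gaussian data is also left open in [1, Sec. IV-C], where a parametric family is tuned instead.

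Several related problems have been studied. A plug-in version of the test appears in [5]. For the companion estimator, [6, Prop. 3] characterizes when a given MT-function attains the Cramér-Rao bound. Error exponents of a fixed mismatched LRT are derived in [7], and exponents are optimized over correlation and energy detectors in [8], [9]. These results do not determine the limits of the MT-GQLRT, for two reasons. First, the weight $u$ and the Gaussian log-likelihood ratio that it multiplies cannot be chosen separately, since the latter is a nonlinear functional of the former. Second, $u$ is tuned to the sample size in [1], so a converse must be uniform over an infinite-dimensional class.

In this paper, both difficulties are resolved for densities that are positive and continuous on a common open set and have finite divergences. We obtain the following results.

1) The consistency result of [1] is strengthened to the exact optimal error exponents over all MT-functions. They are given by finite-dimensional optimization problems.
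2) The MT-GQLRT attains $D$, or $C$, if and only if a Hermitian quadratic agrees in sign with the suitably shifted log-likelihood ratio.
3) The optimal exponents are always at least $\Gamma(D)$ and $\Gamma(C)$, where $\Gamma(E)\triangleq\log(2/(1+e^{-E}))$. The second bound is sharp for every $C$, and the first is sharp as $D\to0$.
4) In the $t$-noise classification example of [1], each MT-function of the form used there has a Bayes risk that decays at most polynomially. Other MT-functions approach the full exponent $C$.

The remaining sections are arranged as follows. Section II states the problem and recalls the test. Section III constructs the required MT-functions. Section IV gives the optimal exponents, and Section V treats the Bayesian problem. Examples are given in Section VI and conclusions in Section VII. The Appendix contains the proofs.

## II. Preliminaries

In this section, we state our assumptions and write the MT-GQLRT as the sign of a sum of independent scores.

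### A. Problem formulation

Given i.i.d. samples $\mathbf X_1,\dots,\mathbf X_N\in\mathbb C^p$ from $P$, we test $H_0:P=P_0$ against $H_1:P=P_1$, where $P_0\ne P_1$. Expectation under $P_k$ is denoted by $\mathrm E_k$. The following conditions are assumed throughout.

*B-1)* $P_0$ and $P_1$ have Lebesgue densities $f_0$ and $f_1$ that are positive and continuous on an open set $\mathcal X\subseteq\mathbb C^p$ and vanish outside it.

*B-2)* The log-likelihood ratio $L\triangleq\log(f_1/f_0)$ is integrable under $P_0$ and $P_1$.

Discontinuities and poles on a closed null set are allowed, since such a set can be removed from $\mathcal X$. No moment of $\mathbf X$ is required. The exponents of the LRT are

$$D\triangleq-\mathrm E_0[L],\qquad C\triangleq-\log\min_{0\le\theta\le1}\int f_0^{1-\theta}f_1^{\theta}\,d\mathbf x .$$

Let $\mathbf z\triangleq[1,\mathbf x^T]^T$. We denote by $\mathcal V$ the real vector space of *Hermitian quadratics* $g(\mathbf x)=\mathbf z^H\mathbf G\mathbf z$, where $\mathbf G=\mathbf G^H$. It is equipped with the Frobenius norm of $\mathbf G$. A non-zero element of $\mathcal V$ vanishes only on a Lebesgue null set.

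### B. Review of the MT-GQLRT

Let $u\ge0$ be measurable, with $0<\mathrm E_k[u\|\mathbf z\|^2]<\infty$ for $k=0,1$. The transformed measures of [1] and their moment matrices are

$$dQ_k^{(u)}\triangleq\frac{u\,dP_k}{\mathrm E_k[u]},\qquad \mathbf M_k\triangleq\int\mathbf z\mathbf z^H\,dQ_k^{(u)} .$$

By B-1, each $\mathbf M_k$ is positive definite. We call $u$ *admissible* if also $\mathbf M_0\neq\mathbf M_1$, which is condition A-1 of [1].

Let $\phi_k^{(u)}$ be the proper complex Gaussian density with the mean $\boldsymbol\mu_k$ and covariance $\boldsymbol\Sigma_k$ of $Q_k^{(u)}$. Block inversion gives $\mathbf z^H\mathbf M_k^{-1}\mathbf z=1+(\mathbf x-\boldsymbol\mu_k)^H\boldsymbol\Sigma_k^{-1}(\mathbf x-\boldsymbol\mu_k)$. Hence

$$\psi_u\triangleq\log\frac{\phi_1^{(u)}}{\phi_0^{(u)}}=\mathbf z^H(\mathbf M_0^{-1}-\mathbf M_1^{-1})\mathbf z+\text{const}\in\mathcal V. \tag{1}$$

The MT-GQLRT decides $H_1$ when $T_u\triangleq\sum_nu(\mathbf X_n)\psi_u(\mathbf X_n)/\sum_nu(\mathbf X_n)$ exceeds a threshold $t$. Equivalently, it decides $H_1$ when

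$$\sum_{n=1}^N s(\mathbf X_n)>0,\qquad s\triangleq u\,(\psi_u-t). \tag{2}$$

We call $s$ the *score*, and use (2) also when all weights vanish. The size and miss probability of (2) are denoted by $\alpha_N(u,t)$ and $\bar\beta_N(u,t)$.

Suppose in addition that $\mathrm E_k[u^2\|\mathbf z\|^4]<\infty$ for $k=0,1$. Then [1, Theorem 1] states that under $H_k$

$$\frac{T_u-\eta_k^{(u)}}{\sqrt{\lambda_k^{(u)}}}\xrightarrow[N\to\infty]{}\mathcal N(0,1)\quad\text{in distribution}, \tag{3}$$

where $\eta_k^{(u)}\triangleq\int\psi_u\,dQ_k^{(u)}$ and $\lambda_k^{(u)}\triangleq\mathrm E_k[u^2(\psi_u-\eta_k^{(u)})^2]/(N\mathrm E_k^2[u])$.

We call an admissible $u$ *regular* if $0<u(\mathbf x)\le c\,e^{-\|\mathbf x\|^2}$ on $\mathbb C^p$ for some constant $c$. A regular MT-function satisfies all assumptions of (3), as well as the outlier-robustness condition [1, Eq. (15)].

## III. Scores generated by the measure transform

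By (1) and (2), the sign of a score is dictated by a Hermitian quadratic. In this section, we censor the log-likelihood ratio so that it obeys this constraint. We then show that the censored function can be approximated by actual scores.

### A. The censored log-likelihood ratio

**Definition 1.** *For $q\in\mathcal V\setminus\{0\}$ and $\tau\in\mathbb R$, let*

$$A_{q,\tau}\triangleq\{\mathbf x\in\mathcal X:q(\mathbf x)(L(\mathbf x)-\tau)>0\},\qquad h_{q,\tau}\triangleq(L-\tau)\mathbb 1_{A_{q,\tau}} .$$

*The level $\tau$ is called* quadric *if $q\,(L-\tau)\ge0$ on $\mathcal X$ for some $q\in\mathcal V\setminus\{0\}$. For such a $q$, $h_{q,\tau}=L-\tau$ almost everywhere (a.e.) on $\mathcal X$.*

Write $A=A_{q,\tau}$ and $J(\theta)\triangleq\int_Af_0e^{\theta(L-\tau)}d\mathbf x$ for $\theta\in[0,1]$. Then

$$Z_k(\theta)\triangleq\mathrm E_k\big[e^{(\theta-k)h_{q,\tau}}\big]=P_k(A^c)+e^{k\tau}J(\theta),\qquad k=0,1. \tag{4}$$

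In particular, $Z_0$ and $Z_1$ have the same minimizers as the convex function $J$. Define

$$I_k(q,\tau)\triangleq-\log\min_{0\le\theta\le1}Z_k(\theta),\qquad k=0,1. \tag{5}$$

### B. Realization by an MT-function

The obvious weight $u=h_{q,\tau}/q$ does not in general produce the score $h_{q,\tau}$, because the resulting $\psi_u-t$ need not be proportional to $q$. The next proposition shows that an arbitrarily small perturbation of a truncated score removes this obstacle.

**Proposition 1** (Realization). *Let $\bar q\in\mathcal V\setminus\{0\}$ and $\tau\in\mathbb R$. Let $K\subset A_{\bar q,\tau}$ be compact, with $K\cap\{\bar q>0\}$ and $K\cap\{\bar q<0\}$ both of positive measure. For every $\epsilon>0$, there exist a regular MT-function $u$ and a threshold $t$ such that*

$$\sup_{\mathbb C^p}\big|u\,(\psi_u-t)-(L-\tau)\mathbb 1_K\big|\le\epsilon .$$

*[Proved in Appendix B]*

The MT-function constructed in the proof has the explicit form (16). Its parameter $q\in\mathcal V$ solves a finite-dimensional fixed-point equation.

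## IV. Optimal error exponents of the MT-GQLRT

In this section, we show that the quantities (5) describe exactly what the MT-GQLRT can achieve. We then compare them with the exponents of the LRT.

### A. Asymptotic performance analysis

**Theorem 1** (Optimal trade-off). *Let $e_0,e_1>0$.*

*(a) Suppose that $e_k<I_k(q,\tau)$, $k=0,1$, for some $(q,\tau)$. Then there exist a regular MT-function $u$ and a threshold $t$ such that, for every $N\ge1$,*

$$\alpha_N(u,t)\le e^{-Ne_0}\quad\text{and}\quad\bar\beta_N(u,t)\le e^{-Ne_1}. \tag{6}$$

*(b) Conversely, suppose that for infinitely many $N$ some admissible $u_N$ and threshold $t_N$ satisfy (6). Then $e_k\le I_k(q,\tau)$, $k=0,1$, for some $(q,\tau)$.*

*[Proved in Appendix C]*

Part (b) imposes no relation between the MT-functions used at different sample sizes. It also does not require the fourth-order moment condition behind (3).

For the fixed-size problem studied in [1], define

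$$D_{\rm MT}\triangleq\sup\big\{I_1(q,\tau):\mathrm E_0[h_{q,\tau}]=0\big\}. \tag{7}$$

The constraint means that $J'(0)=0$. Hence the objective in (7) equals $-\log\big(P_1(A_{q,\tau}^c)+e^\tau P_0(A_{q,\tau})\big)$.

**Theorem 2** (Optimal power at a fixed size). *For every $\alpha\in(0,1)$,*

$$\lim_{N\to\infty}-\frac1N\log\inf\big\{\bar\beta_N(u,t):u\text{ admissible},\ t\in\mathbb R,\ \alpha_N(u,t)\le\alpha\big\}=D_{\rm MT}. \tag{8}$$

*Moreover, for every $e_1\in(0,D_{\rm MT})$ there is a regular $u$, independent of $N$ and $\alpha$, with the following properties. The limit (3) holds, and the threshold $t_N\triangleq\eta_0^{(u)}+\sqrt{\lambda_0^{(u)}}\,Q^{-1}(\alpha)$ satisfies*

$$\alpha_N(u,t_N)\to\alpha\quad\text{and}\quad\bar\beta_N(u,t_N)\le e^{-Ne_1}\ \text{ for all large }N .$$

*Here $Q(\cdot)$ is the standard normal tail probability. [Proved in Appendix D]*

Thus, the optimal exponent is approached with the normal calibration of [1] unchanged.

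### B. Relation to the LRT

Let $I_k^*(\tau)$ be defined by (4) and (5) with $A=\mathcal X$, that is, with $L-\tau$ in place of $h_{q,\tau}$. For $\mathrm E_0[L]<\tau<\mathrm E_1[L]$, these are the exponents of the LRT that decides $H_1$ when $\sum_nL(\mathbf X_n)>N\tau$ [3]. Note that

$$\Gamma(E)=\log\frac{2}{1+e^{-E}}=\frac E2-\log\cosh\frac E2\ \ge\ \frac E2-\frac{E^2}{8}.$$

**Theorem 3** (Relation to the LRT).

*(a) For every $\tau$, there is a $q$ with $I_k(q,\tau)\ge\Gamma(I_k^*(\tau))$ for both $k=0,1$. If $\tau$ is quadric, there is a $q$ with $I_k(q,\tau)=I_k^*(\tau)$ for both $k=0,1$.*

*(b) $\Gamma(D)\le D_{\rm MT}\le D$, and $D_{\rm MT}=D$ if and only if the level $-D$ is quadric.*

*[Proved in Appendix E]*

The lower bounds do not depend on the dimension or on the shape of the densities. They hold, for instance, when $P_0$ and $P_1$ have the same mean and covariance, so that the untransformed Gaussian test has no discriminating power.

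The quadric condition also governs finite samples.

**Corollary 1** (Finite sample size). *Fix $N$ and $\tau$ such that $L-\tau$ takes both signs and the event $\sum_nL(\mathbf X_n)=N\tau$ has probability zero. Then $\tau$ is quadric if and only if there are MT-GQLRTs with regular MT-functions that disagree with the LRT of threshold $N\tau$ with arbitrarily small probability under both hypotheses. [Proved in Appendix E]*

## V. Bayesian Extension

In this section, we consider the Bayes risk. Let $\pi_0,\pi_1>0$ be the prior probabilities multiplied by the corresponding losses, and define

$$R_N(u,t)\triangleq\pi_0\alpha_N(u,t)+\pi_1\bar\beta_N(u,t),\qquad C_{\rm MT}\triangleq\sup_{q,\tau}\min\{I_0(q,\tau),I_1(q,\tau)\}.$$

**Theorem 4** (Optimal Bayes risk). *With the infimum taken over admissible $u$ and real $t$,*

$$\lim_{N\to\infty}-\frac1N\log\inf_{u,t}R_N(u,t)=C_{\rm MT}.$$

*Every smaller exponent is achieved by a fixed regular MT-function and a fixed threshold. Furthermore, $\Gamma(C)\le C_{\rm MT}\le C$, and $C_{\rm MT}=C$ if and only if the level $0$ is quadric. [Proved in Appendix F]*

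**Proposition 2** (Sharpness). *Fix $p\ge1$.*

*(a) For every $E>0$, the infimum of $C_{\rm MT}$ over all pairs $(P_0,P_1)$ with $C=E$ equals $\Gamma(E)$.*

*(b) There is a sequence of pairs along which $D\to0$ and $D_{\rm MT}/D\to1/2$.*

*[Proved in Appendix G]*

Hence, for weak signals, the exact worst-case cost of the MT-GQLRT structure is a factor of two in asymptotic sample size.

## VI. Examples

In this section, the results are applied to the two problems simulated in [1].

### A. Signal detection

Let $\mathbf X=\mathbf W$ under $H_0$ and $\mathbf X=S\mathbf a+\mathbf W$ under $H_1$. Here $\|\mathbf a\|=1$, the symbol $S=\pm\sigma_S$ is equiprobable, and $\mathbf W\sim\mathcal{CN}(\mathbf 0,\sigma_W^2\mathbf I)$ is independent of $S$. Then

$$L(\mathbf x)=\log\cosh\big(2\sigma_S\,\mathrm{Re}\{\mathbf a^H\mathbf x\}/\sigma_W^2\big)-\sigma_S^2/\sigma_W^2 .$$

Since $-D>\min L$, the function $L+D$ changes sign across two real hyperplanes $\mathrm{Re}\{\mathbf a^H\mathbf x\}=\pm c$, with $c>0$. Any $q\in\mathcal V$ with $q\,(L+D)\ge0$ vanishes on both, so it is a constant multiple of $(\mathrm{Re}\{\mathbf a^H\mathbf x\})^2-c^2$. The second-degree part of a Hermitian quadratic is invariant under $\mathbf x\mapsto i\mathbf x$, which forces $q=0$.

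Therefore $\Gamma(D)\le D_{\rm MT}<D$. No choice of the MT-function closes the gap to the LRT in this problem.

### B. Signal classification

Let $\mathbf X=\mathbf a_k+\mathbf W$ under $H_k$, with $\mathbf a_0\ne\mathbf a_1$. Suppose that the noise density is a non-increasing function of $\|\mathbf w\|$ and that B-1 and B-2 hold. Then $q=\|\mathbf x-\mathbf a_0\|^2-\|\mathbf x-\mathbf a_1\|^2$ satisfies $qL\ge0$, so $C_{\rm MT}=C$.

More is true for complex $t$-distributions with $\nu>0$ degrees of freedom, even with different scatter matrices $\mathbf S_k$. Let $d_k\triangleq(\mathbf x-\mathbf a_k)^H\mathbf S_k^{-1}(\mathbf x-\mathbf a_k)$. Then

$$L=\log\frac{\det\mathbf S_0}{\det\mathbf S_1}+\Big(p+\frac\nu2\Big)\log\frac{\nu+2d_0}{\nu+2d_1}.$$

This function is bounded, and $L-\tau$ has the sign of $(\nu+2d_0)-c_\tau(\nu+2d_1)\in\mathcal V$ for some $c_\tau>0$. Thus every level is quadric. Regular MT-functions approach $D$, $C$ and the entire trade-off curve of the LRT.

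The MT-functions used for this problem in [1] behave differently. They have the form $u(\mathbf x)=g(\|\mathbf P^\perp\mathbf x\|)$, where $p>2$ and $\mathbf P^\perp$ projects onto the orthogonal complement of $\mathbf a_0$ and $\mathbf a_1$.

**Proposition 3** (Projection-based MT-functions). *Let the noise be spherical and $t$-distributed with $\nu$ degrees of freedom. For each admissible $u(\mathbf x)=g(\|\mathbf P^\perp\mathbf x\|)$, there is a $c>0$ such that*

$$\inf_tR_N(u,t)\ge c\,N^{-(2p+\nu)}\quad\text{for all }N .$$

*[Proved in Appendix H]*

The true exponent of each such test is therefore zero, although its normal approximation [1, Eq. (48)] decays exponentially. This does not contradict (3), which controls only the absolute error of that approximation.

## VII. Conclusion

The optimal error exponents of the MT-GQLRT were determined over all MT-functions. At the exponential scale, the only cost of its Gaussian structure is that the score must follow the sign of a Hermitian quadratic. This costs nothing at quadric levels, and it never reduces an exponent $E$ below $\Gamma(E)$.

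The near-optimal MT-functions depend on the densities and are obtained from a fixed-point theorem. They provide a benchmark for selection rules, and an efficient way to learn them from training data remains to be found. The sharp lower bound on $D_{\rm MT}$ for a fixed $D>0$ also remains open.

# APPENDIX

We first establish three lemmas and then prove the results in the order in which they were stated.

### A. Auxiliary lemmas

**Lemma 1.** *The quantities $Z_k(\theta)$, $\mathrm E_0[h_{q,\tau}]$ and $I_k(q,\tau)$ are jointly continuous in $q\ne0$, $\tau$ and $\theta$. The function $J$ is continuously differentiable on $[0,1]$, with $J'(0)=\mathrm E_0[h_{q,\tau}]$. Furthermore,*

$$0\le I_0(q,\tau)\le-\log P_0(L\ge\tau),\qquad0\le I_1(q,\tau)\le-\log P_1(L\le\tau). \tag{9}$$

*Proof.* For any measurable $B\subseteq\mathcal X$, the function $h=(L-\tau)\mathbb 1_B$ satisfies

$$|h|\le|L-\tau|,\qquad f_ke^{(\theta-k)h}\le f_k+e^{|\tau|}f_{1-k}. \tag{10}$$

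The value $h_{q,\tau}(\mathbf x)$ is continuous in $(q,\tau)$ wherever $q(\mathbf x)\ne0$. Continuity and differentiability therefore follow from B-2 and dominated convergence. Finally, (9) follows from $Z_k(k)=1$, $Z_0(\theta)\ge P_0(L\ge\tau)$ and $Z_1(\theta)\ge P_1(L\le\tau)$. □

**Lemma 2.** *Let $u\geq 0$ have moment matrices $\mathbf M_0,\mathbf M_1$ as in Section II-B. There is a symmetric positive semidefinite bilinear form $B$ on $\mathcal V$, depending continuously on $(\mathbf M_0,\mathbf M_1)$, whose kernel consists of the constants and which satisfies*

$$\int g\,dQ_1^{(u)}-\int g\,dQ_0^{(u)}=B(g,\psi_u), \tag{11}$$

$$\lambda_{\min}(\mathbf M_0)\lambda_{\min}(\mathbf M_1)\min_{a\in\mathbb R}\|g-a\|^2\le B(g,g)\le\mathrm{tr}[\mathbf M_0]\,\mathrm{tr}[\mathbf M_1]\,\|g\|^2. \tag{12}$$

*Proof.* Let $\langle g,g'\rangle\triangleq\mathrm{Re}\,\mathrm{tr}[\mathbf G\mathbf M_0\mathbf G'\mathbf M_1]$. This is an inner product on $\mathcal V$, with $\langle g,g\rangle=\|\mathbf M_0^{1/2}\mathbf G\mathbf M_1^{1/2}\|_F^2$ and $\langle1,1\rangle=1$. Define

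$$B(g,g')\triangleq\langle g,g'\rangle-\langle g,1\rangle\langle g',1\rangle .$$

Then $B(g,g)=\min_a\langle g-a,g-a\rangle$, which gives the kernel and (12).

Let $\tilde\psi\triangleq\mathbf z^H(\mathbf M_0^{-1}-\mathbf M_1^{-1})\mathbf z$. Then $\langle g,\tilde\psi\rangle=\mathrm{tr}[\mathbf G(\mathbf M_1-\mathbf M_0)]$, which is the left side of (11). In particular, $\langle1,\tilde\psi\rangle=0$. By (1), $B(g,\psi_u)=B(g,\tilde\psi)=\langle g,\tilde\psi\rangle$. □

The next lemma makes the converse uniform over scores. Its first step is a weak form of the Manickam-Miklós-Singhi inequality on subset sums; see [10], [11] for much sharper results. We derive the version needed here by the standard fourth moment method [12].

**Lemma 3.** *Let $r_0,r_1$ be probability densities, let $c>0$, and let $s$ be a real measurable function with $s\,(cr_0-r_1)\ge0$. Let $F_m^{(k)}$ be the probability that $\sum_{n=1}^ms(\mathbf X_n)\le0$ under i.i.d. sampling from $r_k$. With $j\triangleq\lceil16c\rceil$,*

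$$160\,F_N^{(1)}\ge\Big(1-\frac1{cN}\Big)\frac{c}{20j}\big(F_N^{(0)}\big)^j-\frac1N . \tag{13}$$

*Proof.* We first show that

$$F_m^{(k)}\ge\frac{m}{40n}F_n^{(k)}\qquad\text{for }n\ge2m. \tag{14}$$

Fix real numbers $y_1,\dots,y_n$ with a non-positive sum, and let $W$ be their sum over a uniformly random $m$-subset of indices. By exchangeability, it suffices to prove that $\Pr(W\le0)\ge m/(40n)$. Subtracting the average does not decrease any $y_i$, so we may assume that $\sum_iy_i=0$. We may also assume that $v\triangleq n^{-1}\sum_iy_i^2>0$. Then

$$\mathrm E[W]=0,\qquad \mathrm E[W^2]=mv\,\frac{n-m}{n-1}\ge\frac{mv}2 .$$

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [13, Theorem 4]. Since $n^{-1}\sum_iy_i^4\le nv^2$, this gives

$$\mathrm E[W^4]\le(mn+3m^2)v^2\le\tfrac52mnv^2 .$$

By Hölder's inequality, $\mathrm E^3[W^2]\le\mathrm E^2[|W|]\,\mathrm E[W^4]$. Since $W$ is centered, the Cauchy-Schwarz inequality gives $\mathrm E^2[|W|]\le4\mathrm E[W^2]\Pr(W<0)$. Therefore $\Pr(W<0)\ge\mathrm E^2[W^2]/(4\mathrm E[W^4])\ge m/(40n)$, which proves (14).

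Now let $V_0$ and $V_1$ be the sums of $s$ over Poisson processes with intensities $4Ncr_0$ and $4Nr_1$. Couple them through a common process with intensity $4N\min(cr_0,r_1)$. The remaining points of the first process have $s\ge0$, and those of the second have $s\le0$. Hence $V_1\le V_0$.

By Chebyshev's inequality, the number $m$ of points of the first process lies in $[2cN,8cN]$ with probability at least $1-1/(cN)$. For such $m$, apply (14) with $n=jN$ and use $F_{jN}^{(0)}\ge(F_N^{(0)})^j$. This gives

$$\Pr(V_0\le0)\ge\Big(1-\frac1{cN}\Big)\frac{c}{20j}\big(F_N^{(0)}\big)^j .$$

The second process has fewer than $2N$ points with probability at most $1/N$. For $m\ge2N$, (14) gives $F_m^{(1)}\le(40m/N)F_N^{(1)}$. Averaging over $m$ yields $\Pr(V_1\le0)\le1/N+160F_N^{(1)}$, and (13) follows. □

### B. Proof of Proposition 1

Write $A=A_{\bar q,\tau}$ and $h=(L-\tau)\mathbb 1_K$. The set $A$ is open, and $\bar q\,(f_1-e^\tau f_0)>0$ on $A$. Choose a compact $S\subset A$ whose interior contains $K$. Choose a continuous $w:\mathbb C^p\to[0,1]$ that equals one on $S$ and has compact support in $A$.

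*Step 1: A convex set of quadratics.* Let $\ell(q)\triangleq\int_Sq\bar q\,d\mathbf x\big/\int_S\bar q^2\,d\mathbf x$ and

$$\mathcal K\triangleq\{q\in\mathcal V:\ell(q)=1,\ q\bar q\ge0\text{ on }S\}.$$

This set is closed and convex, and it contains $\bar q$. It is bounded, because the norm $\int_S|q||\bar q|\,d\mathbf x$ is constant on it. Let $\partial\mathcal K$ be its boundary within the hyperplane $\{\ell=1\}$. Every $q\in\partial\mathcal K$ has a zero in $S$, since strict positivity of $q\bar q$ on $S$ is an open condition.

Every $q\in\mathcal K$ takes both signs, because $\bar q$ does so in the interior of $S$. A local extremum of a quadratic polynomial is global. Consequently,

$$\text{each }q\in\mathcal K\text{ takes both signs in every neighborhood of each of its zeros.} \tag{15}$$

In particular, $q$ has no zero in the interior of $S$. By compactness, $|q|$ is bounded away from zero on $K$, uniformly over $q\in\mathcal K$.

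*Step 2: A family of MT-functions.* For $q\in\mathcal K$ and $\kappa,\delta>0$, define

$$u_q\triangleq\frac hq+\kappa e^{-\|\mathbf x\|^2}+\frac{\kappa w}{|q|+\delta}, \tag{16}$$

where $h/q\triangleq0$ outside $K$. All three terms are non-negative, and $u_q$ is positive and bounded by a multiple of $e^{-\|\mathbf x\|^2}$. Moreover, $|u_qq-h|\le c_1\kappa$, where $c_1$ does not depend on $q$, $\kappa$ or $\delta$. Let

$$\Delta_q(g)\triangleq\int u_q\,g\,(f_1-e^\tau f_0)\,d\mathbf x,\qquad b\triangleq\int h\,(f_1-e^\tau f_0)\,d\mathbf x>0 .$$

Fix $\kappa$ so that $c_1\kappa\le\epsilon$ and $(1+e^\tau)c_1\kappa\le b/2$. Then, for all $q\in\mathcal K$ and $\delta>0$,

$$\sup|u_qq-h|\le\epsilon,\qquad b/2\le\Delta_q(q)\le3b/2. \tag{17}$$

Let $B_q$ be the form of Lemma 2 associated with $u_q$. Since $q$ is not constant, $B_q(q,q)>0$. Define a linear functional on $\mathcal V$ by

$$\rho_q(g)\triangleq\Delta_q(g)-\gamma_qB_q(g,q),\qquad\gamma_q\triangleq\frac{\Delta_q(q)}{B_q(q,q)}>0 .$$

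It depends continuously on $q$, and $\rho_q(q)=0$. We will find a $q$ for which $\rho_q$ vanishes identically.

*Step 3: Behavior on the boundary.* We claim that

$$\omega(\delta)\triangleq\min_{q\in\partial\mathcal K,\ \|\mathbf v\|=1}\int\frac{w\,|\mathbf v^H\mathbf z|^2}{|q|+\delta}\,d\mathbf x\ \xrightarrow[\delta\to0]{}\ \infty . \tag{18}$$

Fix $q\in\partial\mathcal K$ and a unit vector $\mathbf v\in\mathbb C^{p+1}$. Take a ball on which $w>0$, centered at a zero of $q$ in $S$. By (15), the ball contains a segment along which $q$ changes sign. A polynomial of degree at most two changes sign only at a simple root, so the ball contains a zero at which $\nabla q\ne0$.

Near this point, $\{q=0\}$ is a manifold of real dimension $2p-1$. The set $\{\mathbf v^H\mathbf z=0\}$ is empty or has real dimension $2p-2$. Hence there is a zero of $q$ at which $\nabla q\ne0$ and $w|\mathbf v^H\mathbf z|^2>0$. Using $q$ as a local coordinate there shows that $\int w|\mathbf v^H\mathbf z|^2/|q|\,d\mathbf x=\infty$.

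Thus the integral in (18) increases to infinity as $\delta\downarrow0$, for each $(q,\mathbf v)$. It is continuous in $(q,\mathbf v)$ on a compact set, so the divergence is uniform, as in Dini's theorem. This proves (18).

For $q\in\partial\mathcal K$, let $m\triangleq\int w/(|q|+\delta)\,d\mathbf x$. Taking $\mathbf v=[1,0,\dots,0]^T$ shows that $m\ge\omega(\delta)$. On the support of $w$, the functions $f_0$, $f_1$ and $\bar q\,(f_1-e^\tau f_0)$ lie between positive constants. With positive constants $c,c'$ independent of $q$ and $\delta$, it follows that

$$\mathrm E_k[u_q]\le c'(1+m),\qquad\mathbf M_k\succeq\frac{c\,\omega(\delta)}{1+m}\,\mathbf I,\qquad\Delta_q(\bar q)\ge cm-c' .$$

Also $\mathrm{tr}[\mathbf M_k]\le c'$, since $Q_k^{(u_q)}$ is a mixture of a fixed measure with finite second moments and measures on a fixed compact set. Finally, $\min_a\|q-a\|$ is bounded away from zero on $\mathcal K$.

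By the Cauchy-Schwarz inequality, (12) and (17), there is a constant $c''$, again independent of $q$ and $\delta$, such that

$$\gamma_q|B_q(\bar q,q)|\le\frac{3b}2\sqrt{\frac{B_q(\bar q,\bar q)}{B_q(q,q)}}\le c''\,\frac{1+m}{\omega(\delta)} .$$

Therefore $\rho_q(\bar q)\ge cm-c'-c''(1+m)/\omega(\delta)$. Since $m\ge\omega(\delta)\to\infty$, we can fix $\delta$ so that

$$\rho_q(\bar q)>0\qquad\text{for all }q\in\partial\mathcal K. \tag{19}$$

*Step 4: The fixed point.* We use the standard projection argument for the Hartman-Stampacchia variational inequality [14]. Identify $\rho_q$ with a vector in $\mathcal V$, and let $\Pi$ be the Euclidean projection onto $\mathcal K$. By Brouwer's theorem, the continuous map $q\mapsto\Pi(q+\rho_q)$ has a fixed point $q\in\mathcal K$. At this point, $\rho_q(g-q)\le0$ for all $g\in\mathcal K$.

Taking $g=\bar q$ gives $\rho_q(\bar q)\le0$, so $q\notin\partial\mathcal K$ by (19). Hence $\rho_q$ vanishes on the kernel of $\ell$. It also vanishes at $q$, and $\ell(q)=1$, so $\rho_q=0$ on all of $\mathcal V$.

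Evaluating at $g=1$ gives $\mathrm E_1[u_q]=e^\tau\mathrm E_0[u_q]$. By (11), it follows that $\Delta_q(g)=\mathrm E_1[u_q]\,B_q(g,\psi_{u_q})$ for all $g$. Thus $\mathrm E_1[u_q]\psi_{u_q}-\gamma_qq$ lies in the kernel of $B_q$. In other words,

$$\psi_{u_q}-t=a\,q\qquad\text{for some }t\in\mathbb R,\quad a\triangleq\gamma_q/\mathrm E_1[u_q]>0 .$$

In particular, $\psi_{u_q}$ is not constant, so $u_q$ is admissible. Rescaling an MT-function leaves $\psi_u$ unchanged. Hence $u\triangleq u_q/a$ is regular and has the score $u_qq$. The claim follows from (17). □

### C. Proof of Theorem 1

*(a)* Let $\theta$ minimize $J$. Exhaust the open set $A_{q,\tau}$ by increasing compact sets. By (10) and dominated convergence, one of these sets $K$ gives a function $h=(L-\tau)\mathbb 1_K$ with

$$\mathrm E_k[e^{(\theta-k)h}]<e^{-e_k}<1,\qquad k=0,1 .$$

These inequalities force $h$ to take both signs with positive probability, so Proposition 1 applies. For small $\epsilon$, it provides a score $s$ with $\mathrm E_k[e^{(\theta-k)s}]\le e^{-e_k}$ for $k=0,1$. Markov's inequality applied to $\exp((\theta-k)\sum_ns(\mathbf X_n))$ gives (6).

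*(b)* Let $s_N$ be the score of $(u_N,t_N)$, and let $q_N\triangleq(\psi_{u_N}-t_N)/\|\psi_{u_N}-t_N\|$. Passing to a subsequence, assume that $q_N\to q$, where $\|q\|=1$.

Fix $\tau$, and let $\theta$ minimize the function $J$ associated with $(q,\tau)$. With $h_N\triangleq h_{q_N,\tau}$, define the densities

$$r_{k,N}\triangleq\frac{f_k\,e^{(\theta-k)h_N}}{Z_{k,N}},\qquad Z_{k,N}\triangleq\mathrm E_k[e^{(\theta-k)h_N}]\to Z_k(\theta).$$

We establish two facts, each valid along any further subsequence.

*Fact 1. If events $\mathcal E_N$ have probability bounded away from zero under $N$ i.i.d. samples from $r_{k,N}$, then*

$$\limsup-\frac1N\log P_k^{\otimes N}(\mathcal E_N)\le I_k(q,\tau).$$

This is the usual change of measure argument [3]. By (10) and B-2, the variables $\log(r_{k,N}/f_k)$ are uniformly integrable under the respective densities $r_{k,N}$. Their means converge to

$$\Lambda_k\triangleq\frac{(\theta-k)\,e^{k\tau}J'(\theta)}{Z_k(\theta)}-\log Z_k(\theta).$$

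Since $\theta$ minimizes $J$ on $[0,1]$, we have $(\theta-k)J'(\theta)\le0$, and hence $\Lambda_k\le I_k(q,\tau)$. By the weak law for uniformly integrable arrays, the sample average of $\log(r_{k,N}/f_k)$ is at most $\Lambda_k+\epsilon$ with probability tending to one. Intersecting this event with $\mathcal E_N$ gives $P_k^{\otimes N}(\mathcal E_N)\ge c\,e^{-N(\Lambda_k+\epsilon)}$ for large $N$. This proves Fact 1.

*Fact 2. If the probability of deciding $H_0$ is bounded away from zero under $r_{0,N}$, then the same is true under $r_{1,N}$ for large $N$.*

Indeed,

$$\frac{r_{1,N}}{r_{0,N}}=c_N\,e^{L-\tau-h_N},\qquad c_N\triangleq\frac{e^\tau Z_{0,N}}{Z_{1,N}},$$

and $c_N$ has a finite positive limit. Where $s_N>0$, we have $q_N>0$ and hence $h_N\ge L-\tau$. Where $s_N<0$, we have $h_N\le L-\tau$. Thus $s_N\,(c_Nr_{0,N}-r_{1,N})\ge0$, and Lemma 3 proves Fact 2.

Under $r_{0,N}$, one of the two decisions has probability at least $1/2$ for infinitely many $N$. If this decision is $H_1$, Fact 1 and (6) give $e_0\le I_0(q,\tau)$. If it is $H_0$, the two facts and (6) give $e_1\le I_1(q,\tau)$.

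The limit $q$ does not depend on $\tau$. Hence the closed sets $\mathcal T_k\triangleq\{\tau:e_k\le I_k(q,\tau)\}$, $k=0,1$, cover $\mathbb R$. By (9), $\mathcal T_0$ omits all sufficiently negative $\tau$ and $\mathcal T_1$ omits all sufficiently positive $\tau$. Both sets are therefore non-empty. Since $\mathbb R$ is connected, they intersect. □

### D. Proof of Theorem 2

We use $0<D_{\rm MT}<\infty$, which is proved independently in Appendix E.

*Achievability.* Let $0<e_1<D_{\rm MT}$. Choose $(q,\tau)$ with $\mathrm E_0[h_{q,\tau}]=0$ and $I_1(q,\tau)>e_1$. Then $h_{q,\tau}$ is not a.e. zero, so it is negative with positive probability. It is non-increasing in $\tau$, and strictly decreasing where it is negative.

For $\tau'$ slightly larger than $\tau$, we therefore have $\mathrm E_0[h_{q,\tau'}]<0$. By Lemma 1, $I_0(q,\tau')>0$ and $I_1(q,\tau')>e_1$. Theorem 1(a) provides a regular $u$ and a threshold $t$ with $\alpha_N(u,t)\to0$ and $\bar\beta_N(u,t)\le e^{-Ne_1}$. Thus the lower limit in (8) is at least $D_{\rm MT}$.

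By (3), $\alpha_N(u,t_N)\to\alpha>0$. The size is non-increasing in the threshold, so $t_N<t$ for large $N$. Hence $\bar\beta_N(u,t_N)\le\bar\beta_N(u,t)\le e^{-Ne_1}$.

*Converse.* Suppose that $e_1>0$ and that, for infinitely many $N$, $\alpha_N(u_N,t_N)\le\alpha$ and $\bar\beta_N(u_N,t_N)\le e^{-Ne_1}$. Take $q_N\to q$ as in Appendix C.

If $P_0(q>0)=0$, then $P_1(q_N<0)\to1$. The miss probability is then at least $P_1(q_N<0)^N=e^{-o(N)}$, a contradiction. Hence $P_0(q>0)>0$, and so $\mathrm E_0[h_{q,\tau}]\to\infty$ as $\tau\to-\infty$.

Whenever $\mathrm E_0[h_{q,\tau}]\ge0$, the point $\theta=0$ minimizes $J$. For this choice $r_{0,N}=f_0$, under which $H_0$ is decided with probability at least $1-\alpha$. Facts 1 and 2 then give $e_1\le I_1(q,\tau)$.

By (9), this inequality fails for large $\tau$, so $\mathrm E_0[h_{q,\tau}]<0$ there. By continuity, $\mathrm E_0[h_{q,\tau}]=0$ for some $\tau$. At that level, $e_1\le I_1(q,\tau)\le D_{\rm MT}$. □

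### E. Proof of Theorem 3 and Corollary 1

The lower bounds use the bisection argument of the ham sandwich theorem [15]. It rests on the Borsuk-Ulam theorem: a continuous map from the two-dimensional sphere to $\mathbb R^2$ takes the same value at some pair of antipodal points. We apply it to the unit sphere of $\mathrm{span}\{1,\mathrm{Re}\,x_1,\mathrm{Im}\,x_1\}\subset\mathcal V$. For $q\neq0$, at almost every point of $\mathcal X$,

$$\text{one of }h_{q,\tau},\ h_{-q,\tau}\text{ equals }L-\tau\text{ and the other equals }0. \tag{20}$$

*(a)* Let $\theta$ be a common minimizer in the definitions of $I_0^*(\tau)$ and $I_1^*(\tau)$. Choose $q$ such that the pair $(Z_0(\theta),Z_1(\theta))$ is the same for $q$ and $-q$. By (20),

$$2Z_k(\theta)=1+e^{-I_k^*(\tau)},\qquad k=0,1 .$$

Hence $I_k(q,\tau)\ge\Gamma(I_k^*(\tau))$. The claim for quadric levels follows from Definition 1.

*(b)* Take $\tau=-D$. Choose $q$ such that the pair $(\mathrm E_0[h_{q,\tau}],Z_1(0))$ is the same for $q$ and $-q$. By (20),

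$$2\mathrm E_0[h_{q,\tau}]=\mathrm E_0[L+D]=0,\qquad2Z_1(0)=1+e^{-D}.$$

Thus $D_{\rm MT}\ge\Gamma(D)$.

For any pair $(q,\tau)$ that is feasible in (7), let $Y\triangleq L+D-h_{q,\tau}$. Then $\mathrm E_0[Y]=0$ and

$$e^{D-I_1(q,\tau)}-1=\mathrm E_0[e^Y-1-Y]\ge0 . \tag{21}$$

This gives $D_{\rm MT}\le D$. If $-D$ is quadric, then $Y=0$ is feasible and equality holds.

Conversely, suppose that $D_{\rm MT}=D$, and take a maximizing sequence $(q_j,\tau_j)$ with $\|q_j\|=1$. By (21), $h_{q_j,\tau_j}\to L+D$ in $P_0$-probability. Along a subsequence, the convergence holds a.e. and $q_j\to q\ne0$. Since $q_jh_{q_j,\tau_j}\ge0$, we obtain $q\,(L+D)\ge0$ a.e. By continuity, this holds everywhere on $\mathcal X$. □

*Proof of Corollary 1.* Let $\tau$ be quadric. Apply Proposition 1 to a compact exhaustion of the corresponding set $A_{q,\tau}$, with $\epsilon\to0$. The resulting scores converge a.e. to $L-\tau$. Ties have probability zero, so the decisions converge almost surely to that of the LRT.

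Conversely, suppose that the disagreement probabilities of $(u_j,t_j)$ tend to zero. Along a subsequence, the normalized quadratics $\psi_{u_j}-t_j$ converge to some $q\ne0$. If all $N$ samples lie in the open set $\{q>0,\ L<\tau\}$, then the LRT decides $H_0$, while the $j$-th test decides $H_1$ for all large $j$. By Fatou's lemma, this set has probability zero and is therefore empty. The same argument applies to $\{q<0,\ L>\tau\}$. Hence $\tau$ is quadric. □

### F. Proof of Theorem 4

Since $I_0^*(0)=I_1^*(0)=C$, Theorem 3(a) gives $C_{\rm MT}\ge\Gamma(C)>0$. It also gives $C_{\rm MT}\ge C$ if the level $0$ is quadric. The risk $R_N$ lies between fixed positive multiples of $\max(\alpha_N,\bar\beta_N)$. Hence the limit and the achievability statement follow from Theorem 1 with $e_0=e_1$.

By (9), $\min\{I_0,I_1\}\to0$ as $|\tau|\to\infty$, uniformly in $q$. We may restrict to $\|q\|=1$, so by Lemma 1 the supremum $C_{\rm MT}$ is attained at some $(q,\tau)$. Let $h=h_{q,\tau}$, and let $\theta$ minimize $J$. Hölder's inequality gives

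$$e^{-C}\le\int f_0^{1-\theta}f_1^\theta\,d\mathbf x=\int(f_0e^{\theta h})^{1-\theta}(f_1e^{(\theta-1)h})^\theta\,d\mathbf x\le Z_0(\theta)^{1-\theta}Z_1(\theta)^\theta\le e^{-C_{\rm MT}} .$$

Thus $C_{\rm MT}\le C$.

If $C_{\rm MT}=C$, all these inequalities are equalities. Since $C>0$, we have $0<\theta<1$, and hence $Z_0(\theta)=Z_1(\theta)=e^{-C}$. Equality in Hölder's inequality then gives $f_0e^{\theta h}=f_1e^{(\theta-1)h}$ a.e., that is, $h=L$ a.e. Therefore $qL=qh\ge0$ a.e., and by continuity the level $0$ is quadric. □

### G. Proof of Proposition 2

Let $\phi$ be the $\mathcal{CN}(\mathbf 0,\mathbf I)$ density, let $r>0$, and let $\xi_m(\mathbf x)\triangleq\mathrm{sign}\sin(m\,\mathrm{Re}\,x_1)$. On $\mathcal X=\{\xi_m\ne0\}$, define

$$f_0\triangleq\frac{\phi\,e^{-r\xi_m}}{\cosh r},\qquad f_1\triangleq\frac{\phi\,e^{r\xi_m}}{\cosh r}.$$

Conditions B-1 and B-2 hold, with $L=2r\xi_m$, $C=\log\cosh r$ and $D=2r\tanh r$.

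By the Riemann-Lebesgue lemma for periodic functions, $\int g\,\xi_m\,d\mathbf x\to0$ for every integrable $g$. The convergence is uniform over $\{\phi\mathbb 1_{\{q>0\}}:\|q\|=1\}$, because this set is compact in $L^1$. For $|\tau|<2r$ we have $A=A_{q,\tau}=\{q\xi_m>0\}$. With $v\triangleq\int\phi\,\mathrm{sign}(q)\,d\mathbf x\in[-1,1]$, it follows that

$$\int_A\phi\,e^{a\xi_m}\,d\mathbf x=\tfrac12(\cosh a+v\sinh a)+o(1) \tag{22}$$

as $m\to\infty$, uniformly over $q\neq0$ and $|a|\le r$.

*(a)* Choose $r$ so that $\log\cosh r=E$. By (9), $\min\{I_0,I_1\}=0$ for $|\tau|\ge2r$, so assume that $|\tau|<2r$. Put

$$\sigma\triangleq2\theta-1,\qquad y\triangleq v\sinh r,\qquad H\triangleq\cosh\sigma r+v\sinh\sigma r>0 .$$

By (4) and (22), uniformly in $(q,\tau,\theta)$,

$$\begin{aligned}2\cosh r\cdot Z_0(\theta)&=\cosh r+y+e^{-\theta\tau}H+o(1),\\ 2\cosh r\cdot Z_1(\theta)&=\cosh r-y+e^{(1-\theta)\tau}H+o(1).\end{aligned}$$

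We claim that

$$\max\{y+e^{-\theta\tau}H,\ -y+e^{(1-\theta)\tau}H\}\ge1. \tag{23}$$

If (23) fails, then $|y|<1$, and a weighted geometric mean gives

$$H<(1-y)^{1-\theta}(1+y)^\theta. \tag{24}$$

Let $\sigma'\triangleq\tanh(\sigma r)/\sinh r\in(-1,1)$, so that $H=(1+\sigma'y)\cosh\sigma r$. Let $\theta'\triangleq(1+\sigma')/2$. Two applications of the weighted arithmetic-geometric mean inequality give

$$(1-y)^{1-\theta}(1+y)^\theta\le(1+\sigma'y)\Big(\frac{1-\theta}{1-\theta'}\Big)^{1-\theta}\Big(\frac\theta{\theta'}\Big)^\theta\le(1+\sigma'y)\Big(1+\frac{(\sigma-\sigma')^2}{1-\sigma'^2}\Big).$$

The last fraction is even in $\sigma$, so to bound it we may take $\sigma\in[0,1]$. Since $\sigma\tanh r\le\tanh\sigma r\le\sigma\sinh r$, we have $\sigma/\cosh r\le\sigma'\le\sigma$. Therefore

$$\frac{\sigma-\sigma'}{1-\sigma'^2}\le\frac{\sigma-\sigma'}{1-\sigma'}\le\sigma,\qquad\sigma-\sigma'\le\sigma\Big(1-\frac1{\cosh r}\Big)\le\frac{\sigma r^2}2 .$$

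The fraction is thus at most $\sigma^2r^2/2\le\cosh\sigma r-1$. This contradicts (24) and proves (23).

At the common minimizer $\theta$, (23) gives $\max\{Z_0,Z_1\}\ge(1+e^{-E})/2-o(1)$. Hence $\limsup_mC_{\rm MT}\le\Gamma(E)$. Theorem 4 supplies the reverse bound.

*(b)* Suppose that $\mathrm E_0[h_{q,\tau}]=0$ and $I_1(q,\tau)>0$. Then $h_{q,\tau}$ takes both signs, so $|\tau|<2r$. Moreover, $\tau=\mathrm E_0[L\mid A]$.

By Hoeffding's lemma [13], a centered variable $Y$ with range of length $4r$ satisfies $\mathrm E[e^Y]\le e^{2r^2}$. Thus $P_1(A)=P_0(A)\,\mathrm E_0[e^L\mid A]\le P_0(A)\,e^{\tau+2r^2}$. By (22), $P_1(A)\le(1+\tanh r)/2+o(1)$. Therefore

$$e^{-I_1(q,\tau)}=P_1(A^c)+e^\tau P_0(A)\ge1-2r^2P_1(A)\ge1-r^2(1+\tanh r)-o(1).$$

Let $r\to0$, choosing $m$ large enough for each $r$. Then $D_{\rm MT}\le(1+o(1))r^2$, while $D=(2+o(1))r^2$. Together with $D_{\rm MT}\ge\Gamma(D)$, this gives $D_{\rm MT}/D\to1/2$. □

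### H. Proof of Proposition 3

Let $\mathbf d\triangleq\mathbf a_1-\mathbf a_0$ and $y(\mathbf x)\triangleq u(\mathbf x)\,\mathrm{Re}\{\mathbf d^H\mathbf x\}$. By [1, Eq. (47)], the test decides $H_1$ when $\sum_ny(\mathbf X_n)>t'\sum_nu(\mathbf X_n)$, for some $t'\in\mathbb R$. If $t'\le0$, it decides $H_1$ whenever $\sum_ny(\mathbf X_n)>0$. If $t'>0$, it decides $H_0$ whenever $\sum_ny(\mathbf X_n)<0$. It therefore suffices to bound below the probability of each sign of this sum under each hypothesis.

By admissibility, $b\triangleq\max_k\mathrm E_k[|y|]$ is finite and positive. Choose a bounded set $U$ of positive measure on which $u$ is bounded away from zero. The function $u$ is invariant under translations along $\mathbf d$. Hence, for a sufficiently large constant $a$, we have $\pm y>2bN$ on $U\pm aN\mathbf d$ for all $N\ge1$.

The $t$-density decays as $\|\mathbf x\|^{-(2p+\nu)}$. Thus $\mathbf X_1$ falls in each of these translated sets with probability at least $cN^{-(2p+\nu)}$. Independently, $\sum_{n\ge2}|y(\mathbf X_n)|\le2bN$ with probability at least $1/2$, by Markov's inequality. On the intersection of these events, $y(\mathbf X_1)$ determines the sign of the sum. □
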